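\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\brho}{\bar{\rho}}

\title{A Short Convergence Proof for Fed-QSSL via Cyclic Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning on low-bitwidth devices interleaves local gradient steps with rounding. For one such scheme, Fed-QSSL, Chen, Vikalo and Wang stated a convergence bound in terms of the Moreau envelope. We give a short proof: summing the weak convexity inequality around a closed loop through each client's iterates yields a scalar recursion, which a one-line induction solves. The statement needs care in two places. The printed bound contains a spurious factor $1/\brho$, and the original proof treats the average of the local gradients as a gradient at the average model. We prove the corrected bound under that hypothesis. We also prove it without that hypothesis, provided the weak convexity modulus is valid for every client. Counterexamples show that the factor must be removed and that the proviso cannot be dropped.
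\end{abstract}

\section{Introduction}
In federated learning, clients take several gradient steps on their own data and a server averages the resulting models \cite{mcmahan}. Fed-QSSL \cite{cvw} applies this scheme to self-supervised learning with quantized weights and gradients. Its main guarantee, \cite[Theorem~1]{cvw}, bounds the gradient of the Moreau envelope at the server's models. That theorem is our subject. The separate result of \cite{cvw} on learned representations is not considered here.

The original proof introduces two virtual sequences and estimates local steps and communication steps separately. It then invokes strong convexity of a proximal subproblem and restricts the resulting sum to communication times. Along the way, it uses the average of gradients computed at different local models as if it were the global gradient at the average model. The usual way to avoid this identification is a further argument bounding how far the clients drift apart.

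We use one inequality instead. Start at the proximal point of the server's model, go to the server's model, follow a client's iterates, and return to the proximal point. When weak convexity is summed over the edges of this loop, all function values cancel, and what remains is a recursion for the distance to the proximal point.

This note makes three contributions.
\begin{enumerate}
\item We prove the convergence bound from the loop inequality and an induction (Theorem~\ref{thm:main}, proved in Section~A.3). The argument follows the clients' actual iterates. It needs no drift estimate, no Lipschitz or smoothness constant, no strong convexity estimate, and no separate case for communication steps. The setting of the original proof is the special case of one client and one step.
\item For locally unbiased gradients, the induction restricts the step size. A supplementary calculation removes the restriction and improves the initialization term of the corrected bound by a factor $E^2$, where $E$ is the number of local steps (Theorem~\ref{thm:all}).
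\item We show that the theorem is false as printed. We also show that the corrected bound is false for locally unbiased gradients if only the global weak convexity modulus is used (Proposition~\ref{prop:false}).
\end{enumerate}

\subsection{Related work}

{\bf Weakly convex optimization.} The use of the Moreau envelope as a potential is due to Davis and Drusvyatskiy \cite{dd}, whose proof is the model for that of \cite{cvw}. For one client and one step, our loop has two edges and gives the familiar hypomonotonicity inequality \cite[(2.2)]{dd}. In that case our proof is a condensed form of theirs. Summing gradient inequalities around a loop is Rockafellar's cyclic monotonicity \cite[Section~24]{rock}. Our addition is to route the loop through the local trajectory, so that one inequality handles all the local steps.

{\bf Several steps per round.} Virtual averaged sequences and drift bounds are standard in the analysis of local SGD \cite{stich,lihuang}. Keeping one comparison point through a cycle of steps is an idea from incremental subgradient methods \cite{nb}. The closest weakly convex results we know concern incremental methods \cite{lzsl} and FedProx \cite{yuanli}. They assume Lipschitz, $\rho$-weakly convex components and take $\brho>2\rho$. We allow every $\brho>\rho$ and bound gradients only at the iterates. The recent federated methods of \cite{upadhyay,bai} also have proximal stationarity guarantees, but they communicate after every step.

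{\bf Quantized training.} Li et al.\ \cite[Lemma~1]{lide} showed that stochastic rounding on a fixed grid adds variance at most proportional to the step size. Our Lemma~\ref{lem:quant} adapts this observation, so that no lemma of \cite{cvw} is needed.

\section{Preliminaries}
There are $n$ clients. Client $k$ holds a fraction $p_k$ of the data, with empirical covariance matrix $X_k\succeq0$. Put $\bar X=\sum_kp_kX_k$. The objectives analyzed in \cite{cvw} are
\[
\cL_k(w)=\|X_k-w^Tw\|^2,\qquad \cL(w)=\|\bar X-w^Tw\|^2,\qquad w\in\R^{m\times d},
\]
where $\|\cdot\|$ is the Frobenius norm. The functions $\cL$ and $\sum_kp_k\cL_k$ differ by a constant.

\begin{definition}
A function $f$ is $\rho$-weakly convex, with $\rho>0$, if $f+\frac\rho2\|\cdot\|^2$ is convex. For differentiable $f$, this means that for all $x,y$,
\begin{equation}\label{eq:wc}
\langle\nabla f(x),y-x\rangle\le f(y)-f(x)+\tfrac\rho2\|y-x\|^2 .
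\end{equation}
\end{definition}

The function $\|w^Tw\|^2$ is the fourth power of a Schatten norm and hence convex. Thus $\cL$ is $\rho$-weakly convex whenever $\rho\ge4\|\bar X\|_2$, where $\|\cdot\|_2$ is the spectral norm. This includes the range $\rho\ge4\|\bar X\|$ used in \cite{cvw}. Likewise, $\cL_k$ is $\rho$-weakly convex whenever $\rho\ge4\|X_k\|_2$.

For $\brho>\rho$, the Moreau envelope of a $\rho$-weakly convex $\cL$ is
\[
\phi(w)=\min_z\big\{\cL(z)+\tfrac{\brho}2\|w-z\|^2\big\}.
\]
We use one standard fact about it \cite[(1.3)]{dd}: the minimizer $\hat w$, called the proximal point, is unique, $\phi$ is continuously differentiable, and
\begin{equation}\label{eq:prox}
\nabla\phi(w)=\brho(w-\hat w)=\nabla\cL(\hat w).
\end{equation}
The second equality is the optimality condition for $\hat w$.

\section{Algorithm}
We study the version of Fed-QSSL analyzed in \cite{cvw}. It starts from a fixed quantized model $w_0$. Round $t=0,\dots,T$ uses a step size $\alpha_t>0$. Each client sets $y_{k,0}=w_t$ and takes $E$ steps, after which the server averages and rounds:
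\begin{align*}
y_{k,s+1}&=y_{k,s}-\alpha_t(g_{k,s}+\epsilon^g_{k,s})+\epsilon^w_{k,s},\qquad 0\le s<E,\\
w_{t+1}&=\sum_kp_ky_{k,E}+\epsilon^r .
\end{align*}
Here $g_{k,s}$ is a gradient estimate. The errors $\epsilon^g$, $\epsilon^w$ and $\epsilon^r$ come from quantizing the gradient, the local model and the average. We suppress the round index on these variables. Our $w_t$, $\alpha_t$ and $\phi$ are written $\mathbf w^{(Q)}_{tE,G}$, $\alpha_{tE}$ and $\phi_{1/\brho}$ in \cite{cvw}.

\section{Theoretical Analysis}
The first two assumptions fix the constants $G_q$ and $G$ of \cite{cvw}.

\begin{assumption}\label{as:q}
Each quantization error has mean zero given everything generated before it. In round $t$, each of $\alpha_t\epsilon^g_{k,s}$, $\epsilon^w_{k,s}$ and $\epsilon^r$ has expected squared norm at most $\alpha_tG_q^2$.
\end{assumption}

\begin{assumption}\label{as:g}
The gradient estimates satisfy $\Ex\|g_{k,s}\|^2\le G^2$.
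\end{assumption}

As in the original proof, the three errors account for a term $3G_q^2$ in the bound. Our theorems hold for every admissible $G_q$, and the next lemma supplies one. Stochastic rounding sends each entry to one of its two neighboring codewords so as to preserve the mean. The \emph{tanh codebook} of an input $x$ consists of the $\tanh^{-1}$ images of $2^R$ equally spaced points from $\tanh(\min_ix_i)$ to $\tanh(\max_ix_i)$.

\begin{lemma}\label{lem:quant}
Suppose Assumption~\ref{as:g} holds, and every quantizer rounds stochastically on a codebook that spans its input and has gaps at most $\delta$.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:q} holds with $G_q^2=md\,\delta^2\max_{t\le T}\max\{\alpha_t,1/\alpha_t\}$.
\item[(ii)] Suppose also that the weights use one fixed codebook, or the tanh codebook with inputs in a fixed bounded interval. Then one may take $G_q^2=CE\delta(G+\delta)$, where $C$ depends only on $md$, the interval and an upper bound on the step sizes.
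\end{enumerate}
\end{lemma}

For $R$-bit uniform or tanh codebooks on a bounded range, $\delta=O(2^{-R})$. Part (i) gives variance of order $2^{-2R}$ for a given schedule, as in \cite[Lemma~1]{cvw}. Part (ii) gives a constant that stays bounded as the steps shrink. The two features cannot in general be combined: on a uniform grid, rounding a point at distance $a<\delta$ from a codeword has variance $a(\delta-a)$.

It remains to say in what sense the gradient estimates are unbiased. Let $\Ex_s$ denote expectation given the history before local step $s$. We consider two settings.
\begin{enumerate}
\item[(A)] $\cL$ is $\rho$-weakly convex, and $\sum_kp_k\Ex_s g_{k,s}=\nabla\cL(\sum_kp_ky_{k,s})$.
\item[(B)] Every $\cL_k$ is $\rho$-weakly convex, and $\Ex_s g_{k,s}=\nabla\cL_k(y_{k,s})$.
\end{enumerate}
Setting (A) is the one used in \cite[Section~A.3]{cvw}, where the mean averaged gradient, called $v_t$, is inserted into \eqref{eq:wc} at the averaged model. Setting (B) describes clients that compute ordinary local stochastic gradients. Local unbiasedness implies the identity in (A) when $E=1$, but not in general.

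Write
\[
\kappa=\frac{\brho}{\brho-\rho},\qquad \Delta=\phi(w_0)-\min\phi,\qquad \sigma_t^2=\alpha_t^2G^2+3\alpha_tG_q^2 .
\]
All sums over $t$ run from $0$ to $T$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:q} and~\ref{as:g} hold. Assume either (A), with arbitrary step sizes, or (B), with $(E-1)\rho\alpha_t\le1$ for all $t$. Then for every $\brho>\rho$,
\begin{equation}\label{eq:main}
\frac{\sum_t\alpha_t\Ex\|\nabla\phi(w_t)\|^2}{\sum_t\alpha_t}
\le\frac{E\brho}{\brho-\rho}\cdot
\frac{\Delta+\brho\big(G^2\sum_t\alpha_t^2+3G_q^2\sum_t\alpha_t\big)}{\sum_t\alpha_t}.
\end{equation}
\end{theorem}

This is \cite[Theorem~1]{cvw}, except that the last denominator is printed there as $\brho\sum_t\alpha_t$. The extra $\brho$ enters at the telescoping step; the one-step estimate preceding it in \cite{cvw} leads to \eqref{eq:main}. For $\brho\le1$, inequality \eqref{eq:main} implies the printed one. For large $\brho$ the printed one is false, as Section~\ref{sec:ex} shows.

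The next result is not needed for Theorem~\ref{thm:main}. It removes the step size restriction in setting (B).

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as:q} and~\ref{as:g} hold, together with (A) or (B). For arbitrary step sizes and every $\brho>\rho$,
\begin{equation}\label{eq:sharp}
\sum_t\alpha_t\Ex\|\nabla\phi(w_t)\|^2\le\kappa\Big(\frac{\Delta}{E}+E\brho\sum_t\sigma_t^2\Big).
\end{equation}
In particular, \eqref{eq:main} holds.
\end{theorem}

For fixed $G,G_q$ and $\alpha_t=\alpha_0/\sqrt{t+1}$, the right side of \eqref{eq:main} tends to $3E\kappa\brho G_q^2$. The guarantee is therefore stationarity up to a quantization floor.

\section{Counterexamples}\label{sec:ex}
Both departures from the printed statement are forced, even for the objectives of Section~2.

\begin{proposition}\label{prop:false}
Each of the following occurs in a run with exact local gradients and $G_q=0$.
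\begin{enumerate}
\item[(i)] Settings (A) and (B) both hold and $E=1$, but \eqref{eq:main} fails if its right side is divided by $\brho$.
\item[(ii)] We have $E=2$, $\rho=4\|\bar X\|$ and $\rho\alpha_t\le1$, but \eqref{eq:main} fails for some $\brho>\rho$.
\end{enumerate}
Both failures persist under sufficiently fine stochastic rounding, with $G_q$ as in Lemma~\ref{lem:quant}.
\end{proposition}

The first example works for any data. In the second, two clients make updates that cancel exactly at a nonstationary point. It uses specially chosen covariance matrices rather than the synthetic data model of \cite{cvw}, which plays no role in the convergence proof there.

\section{Conclusion and Future Work}
The corrected convergence bound for Fed-QSSL follows from weak convexity summed around one loop. The same inequality accounts for the clients' separate trajectories, with no loss in the constants. We have assumed unbiased quantizers and fixed aggregation weights, as the original analysis does. Deterministic rounding and the loss-dependent weights of the full algorithm remain to be analyzed.

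\section*{A. Appendix}
Section~A.1 records the moment bounds. Sections A.2--A.5 prove Lemma~\ref{lem:quant}, Theorem~\ref{thm:main}, Theorem~\ref{thm:all} and Proposition~\ref{prop:false}, in that order.

\subsection*{A.1. Preliminaries}
In Sections A.3 and A.4 we add the server's error $\epsilon^r$ to every $y_{k,E}$. No gradient is evaluated at these points, so the run is unchanged. Put $u_{k,s}=y_{k,s+1}-y_{k,s}$. This increment is $-\alpha_tg_{k,s}$ plus at most three errors, each centered given the terms before it. The cross terms in its second moment vanish, so
\begin{equation}\label{eq:moments}
w_{t+1}=\sum_kp_ky_{k,E},\qquad \Ex_su_{k,s}=-\alpha_t\Ex_sg_{k,s},\qquad \Ex\|u_{k,s}\|^2\le\sigma_t^2 .
\end{equation}
These are the only properties of the algorithm used to prove the theorems. The iterates are square integrable, and so are their proximal points, because $\frac{\brho}2\|w-\hat w\|^2\le\phi(w)\le\cL(0)+\frac{\brho}2\|w\|^2$.

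\subsection*{A.2. Proof of Lemma~\ref{lem:quant}}
\begin{proof}
Stochastic rounding $Q$ is unbiased and moves each of the $N=md$ entries by at most $\delta$. This proves (i). It also handles $\epsilon^g$ in (ii).

Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm, and let $x'$ be an earlier output of the weight quantizer. The distances from the entries of an input $x$ to its codebook sum to at most $\Lambda\|x-x'\|_1$, for a constant $\Lambda$. For a fixed codebook, $\Lambda=1$. For the tanh codebook, rounding preserves the smallest and largest entries, so the entries of $x'$ belong to the codebook of $x'$. On $[-B,B]$ each codeword is a $\cosh^2(B)$-Lipschitz function of the input, so $\Lambda=1+N\cosh^2(B)$ works.

An entry at distances $a,b$ from its neighboring codewords has mean absolute rounding error $2ab/(a+b)\le2\min\{a,b\}$. Hence
\[
\Ex\|Q(x)-x\|_1\le2\Lambda\,\Ex\|x-x'\|_1 .
\]
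Put $K=\sqrt N G+N\delta$. Taking $x'=y_{k,s}$ gives $\Ex\|\epsilon^w_{k,s}\|_1\le2\Lambda\alpha_tK$, so each local step has mean $\ell_1$ length at most $(1+2\Lambda)\alpha_tK$. Taking $x'=w_t$ then gives $\Ex\|\epsilon^r\|_1\le2\Lambda(1+2\Lambda)E\alpha_tK$. Every rounding error satisfies $\|\epsilon\|^2\le\delta\|\epsilon\|_1$, and (ii) follows.
\end{proof}

\subsection*{A.3. Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assume (B) and fix a round $t$. Write $w=w_t$, $z=\hat w_t$, $\alpha=\alpha_t$, $\sigma=\sigma_t$ and $r=\rho\alpha$. Let $\Ex$ first average over the clients with weights $p_k$ and then take the expectation. We drop the index $k$ and write $f=\cL_k$. Put
\[
a_s=\tfrac12\Ex\big[\|y_s-z\|^2-\|w-z\|^2\big],\qquad h=\alpha(\brho-\rho)\Ex\|w-z\|^2\ge0 .
\]

For $s<E$, sum \eqref{eq:wc} around the loop $z\to w=y_0\to y_1\to\dots\to y_s\to z$. The function values cancel, leaving
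\begin{equation}\label{eq:loop}
\begin{aligned}
\langle\nabla f(y_s),z-y_s\rangle\le{}&-\langle\nabla f(z),w-z\rangle-\sum_{j<s}\langle\nabla f(y_j),u_j\rangle\\
&+\frac\rho2\Big(\|w-z\|^2+\sum_{j<s}\|u_j\|^2+\|y_s-z\|^2\Big).
\end{aligned}
\end{equation}
Multiply by $\alpha$ and apply $\Ex$, using \eqref{eq:moments}. The left side becomes $\Ex\langle u_s,y_s-z\rangle\ge a_{s+1}-a_s-\sigma^2/2$. The first term on the right becomes $-\alpha\brho\,\Ex\|w-z\|^2$, by \eqref{eq:prox}. Each term of the next sum contributes $\Ex\|\Ex_ju_j\|^2\le\sigma^2$. The second line contributes at most $r\Ex\|w-z\|^2+rs\sigma^2/2+ra_s$. Therefore
\begin{equation}\label{eq:rec}
a_{s+1}\le(1+r)a_s-h+\big(s+\tfrac12+\tfrac{rs}2\big)\sigma^2,\qquad a_0=0 .
\end{equation}
Induction gives $a_s\le s^2\sigma^2-sh$ for $s\le E$. Indeed, since $rs\le1$ for $s<E$,
\[
a_{s+1}\le\big(s^2+(1+rs)(s+\tfrac12)\big)\sigma^2-(s+1)h\le(s+1)^2\sigma^2-(s+1)h .
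\]
Now use $z$ as a candidate in the minimum defining $\phi(w_{t+1})$. Convexity of the squared norm and \eqref{eq:prox} give
\begin{equation}\label{eq:descent}
\Ex\phi(w_{t+1})-\Ex\phi(w_t)\le\brho\,a_E\le\brho E^2\sigma_t^2-\frac{E\alpha_t}{\kappa}\Ex\|\nabla\phi(w_t)\|^2 .
\end{equation}
Summing over $t$ yields \eqref{eq:sharp}, and hence \eqref{eq:main}.

Under (A), the averages $\sum_kp_ky_{k,s}$ satisfy \eqref{eq:moments} and (B) for a single client with objective $\cL$, again by convexity of the squared norm. Regard each of its steps as a round, so that the step size restriction is empty. Apply the case $E=1$ of \eqref{eq:sharp}, just proved, and keep only the terms at $w_0,\dots,w_T$. This gives $\sum_t\alpha_t\Ex\|\nabla\phi(w_t)\|^2\le\kappa(\Delta+E\brho\sum_t\sigma_t^2)$, which implies \eqref{eq:main}.
\end{proof}

\subsection*{A.4. Proof of Theorem~\ref{thm:all}}
\begin{proof}
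Since (A) is the one-client case of (B), and $E=1$ was settled above, assume (B) and $E\ge2$. Keep the notation of Section~A.3, and put
\[
H=\alpha\,\Ex\big[\cL(w)-\cL(z)-\tfrac\rho2\|w-z\|^2\big].
\]
By \eqref{eq:wc} and \eqref{eq:prox}, $h\le H\le\alpha\Ex\langle\nabla\cL(w),w-z\rangle<\infty$. Omit the edge $z\to w$ from the loop. This replaces $-\langle\nabla f(z),w-z\rangle+\frac\rho2\|w-z\|^2$ in \eqref{eq:loop} by $f(z)-f(w)$, so \eqref{eq:rec} holds with $H$ in place of $h$. As in \eqref{eq:descent}, it suffices to show
\begin{equation}\label{eq:goal}
\Ex\phi(w_{t+1})-\Ex\phi(w)\le\brho\,(E^2\sigma^2-EH).
\end{equation}

Suppose first that $2H\le(E-1/r)\sigma^2$, so that $(E+1/r)H\le E^2\sigma^2/2$. Use $w$ as the candidate in $\phi(w_{t+1})$. We have $\Ex[\cL(w)-\phi(w)]\le H/\alpha\le\brho H/r$ and $\Ex\|w_{t+1}-w\|^2\le E^2\sigma^2$. Thus the left side of \eqref{eq:goal} is at most $\brho(H/r+E^2\sigma^2/2)$, and \eqref{eq:goal} follows.

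Otherwise, put $\lambda=(E-2)r/3$ and $\beta=(1+r)\sigma^2-rH$. Then $\beta\le\frac32(1-\lambda)\sigma^2$. The numbers $M_s=\sum_{j=2}^s\binom sjr^{j-2}$ satisfy $M_0=0$ and $M_{s+1}=(1+r)M_s+s$. Induction in \eqref{eq:rec} therefore gives
\[
a_s\le s(\sigma^2/2-H)+\beta M_s .
\]
Consecutive terms of $M_E$ have ratio $(E-j)r/(j+1)\le\lambda$, so $(1-\lambda)M_E\le\binom E2$. Hence
\[
a_E\le\Big(\frac E2+\frac32\binom E2\Big)\sigma^2-EH\le E^2\sigma^2-EH .
\]
The first inequality of \eqref{eq:descent} now gives \eqref{eq:goal}.
\end{proof}

\subsection*{A.5. Proof of Proposition~\ref{prop:false}}
\begin{proof}
(i) Fix $T$, any data, $\rho\ge4\max_k\|X_k\|$, and a point $w_0$ with $\nabla\cL(w_0)\ne0$. Choose a ball around $w_0$ and constants $\gamma,G>0$ such that $\|\nabla\cL\|\ge\gamma$ and all $\|\nabla\cL_k\|\le G$ on the ball. Take a constant step $\alpha$ so small that the run stays in the ball and $\alpha G^2<\gamma^2$.

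The run does not depend on $\brho$, so we may let $\brho\to\infty$. Then $\hat w_t\to w_t$, because $\frac{\brho}2\|w_t-\hat w_t\|^2\le\cL(w_t)$. By \eqref{eq:prox}, the left side of \eqref{eq:main} has limit at least $\gamma^2$. Since $0\le\Delta\le\cL(w_0)$, the right side divided by $\brho$ tends to $\alpha G^2<\gamma^2$.

(ii) Take $m=1$, $d=2$, $\alpha_t=1/4$ and $(p_1,p_2)=(6/11,5/11)$. For small $\theta>0$, put $b=\sin\theta$, $c=\cos\theta$, $\eta=1-c$ and $\ell=\sqrt{5\eta}$. Let
\[
X_1=\begin{pmatrix}\frac12+6\eta&b\\ b&4\eta\end{pmatrix},\qquad
X_2=\begin{pmatrix}1+6\eta&-b\\ -b&4\eta\end{pmatrix},\qquad w_0=\ell\,(0,1).
\]
Both matrices are positive semidefinite because $b^2\le2\eta$, so they are empirical covariance matrices. A local step is $y\mapsto y(I+X_k-\|y\|^2I)$. In units of $\ell$, the two clients follow the paths
\[
(0,1)\to(b,c)\to(\tfrac52b,1),\qquad (0,1)\to(-b,c)\to(-3b,1).
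\]
The weighted average of the endpoints is $(0,1)$, so $w_t=w_0$ for all $t$. Reading the gradients off these paths, we may take $G=4\ell\|(2b,\eta)\|$, and we find $\nabla\cL(w_0)=4\ell(-b/11,\eta)$.

Fix $\brho=2.91$ and let $\theta\to0$. Then
\[
\bar X\to\operatorname{diag}(8/11,0),\qquad \rho\to32/11,\qquad \kappa\to3201,\qquad \nabla\cL(w_0)/G\to(-1/22,0).
\]
In particular, $\rho<\brho$ and $\rho\alpha_t<1$ for small $\theta$. Let $J\succeq-\rho I$ be the average Hessian of $\cL$ on the segment from $\hat w_0$ to $w_0$. By \eqref{eq:prox},
\[
(w_0-\hat w_0)(\brho I+J)=\nabla\cL(w_0).
\]
Thus both endpoints tend to $0$, and $J\to\operatorname{diag}(-32/11,0)$. It follows that
\[
\frac{\|\nabla\phi(w_0)\|^2}{\kappa G^2}\to\frac{3201}{22^2}>6 .
\]
Fix $\theta$ so small that this ratio exceeds $6$. The left side of \eqref{eq:main} then exceeds $6\kappa G^2$ for every $T$. As $T\to\infty$, the right side tends to $\kappa\brho G^2/2<2\kappa G^2$.

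In both examples the violation is strict for some finite $T$ and $\brho$. As $\delta\to0$, rounding changes the finitely many iterates and gradients by uniformly vanishing amounts, and $G_q\to0$. The violations therefore persist after an arbitrarily small increase in $G$.
\end{proof}

\end{document}
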